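# When does the conditional Akaike information prefer a wrong model? Sharp design thresholds with application to small area estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether conditional Akaike criteria for linear mixed models keep every true covariate in large samples. For models with one variance ratio we give necessary and sufficient conditions. In the nested error regression model fitted by ML or REML, the conditional AIC has this property if and only if the largest area sample size is at most the product of the arithmetic and harmonic means of the sample sizes. Otherwise it can discard a true covariate with probability tending to one. We determine the exact interval of safe penalty multipliers, and show that 3 is the only one that is safe for all designs with mean sample size at least two. The conditional Akaike information itself has the property if and only if the mean sample size is at least two. Under covariate shift we obtain exact conditions for the unit-level and area-level criteria of Kawakubo, Sugasawa and Kubokawa. At small sampling fractions, the area-level criterion can rank all candidate models in the reverse order of their prediction errors.

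## 1 Introduction

The conditional AIC (cAIC) of Vaida and Blanchard (2005) is a standard tool for choosing the fixed effects of a linear mixed model when the random effects are to be predicted. It estimates the conditional Akaike information (cAI), the expected deviance of the fitted conditional density on new responses that share the random effects of the sample. Müller, Scealy and Welsh (2013) review the subject.

Much of the later work improves the estimate of the cAI. Liang, Wu and Zou (2008), Greven and Kneib (2010), Kubokawa (2011) and Zheng, Cadigan and Thorson (2024) refine the bias correction. Kawakubo and Kubokawa (2014) remove the leading bias for models that omit true covariates. Kawakubo, Sugasawa and Kubokawa (2018), cited below as KSK, do so under covariate shift. They propose a unit-level and an area-level criterion for small area estimation, observe that the latter selects smaller models, and leave its theoretical properties open.

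We study a prior question: do these criteria, and the information they estimate, rank a correct model above one that omits a true covariate? For the AIC in linear regression the answer is yes in large samples (Nishii, 1984). Chang, Huang and Ing (2014) prove results of this kind for marginal criteria with dependent errors. Chang, Huang and Ing (2023) give sufficient conditions for consistency of a conditional criterion with two tuning parameters. Closest to our question, Claeskens, Reluga and Sperlich (2021, Lemma 1) state that, under regularity conditions, the cAIC selects an underspecified model with probability tending to zero.

We show that this property can fail with normal errors, bounded covariates and bounded cluster sizes, and we find exactly the designs for which it holds. Let $A$, $H$ and $K$ be the arithmetic mean, harmonic mean and maximum of the cluster sizes. The condition is $K\le AH$ for the cAIC and $A\ge2$ for the cAI. Neither condition implies the other.

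Three familiar ideas lie behind the analysis. Misspecified likelihood estimators approach pseudo-true values (White, 1982). Estimated variance components can move in an unexpected direction when a covariate is added (Snijders and Bosker, 1994). Plug-in predictive densities are too concentrated (Aitchison, 1975). Our contribution is a set of sharp inequalities that decide when these effects change the ranking of models, for omitted signals of any size.

Section 2 formulates the problem and Section 3 derives the thresholds without covariate shift. Section 4 treats small area estimation under covariate shift. Section 5 works out examples, and Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2 The selection problem

### 2.1 Candidate models for the observed data

The data follow

$$
y=X\beta_*+Zb+\varepsilon,\qquad b\sim N_q(0,\sigma_*^2\psi_*I),\quad \varepsilon\sim N_n(0,\sigma_*^2I),
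$$

where $b$ and $\varepsilon$ are independent and $\psi_*>0$. Known covariance factors can be absorbed by linear transformations. Differences between criteria are scale invariant, so we set $\sigma_*^2=1$. Write $\Sigma_\psi=I+\psi ZZ^\top$.

A candidate model is a subset $j$ of the fixed set $\omega$ of columns of $X$. It has $p_j$ elements, and its coefficient vector vanishes outside $j$. Let $j_*$ be the support of $\beta_*$. A model is *overspecified* if it contains $j_*$ and *underspecified* otherwise.

We consider two treatments of the variance ratio.

* **Refitted ratio.** Each model has its own ML or REML estimate $(\hat\sigma_j^2,\hat\psi_j)$, a global maximizer over $\sigma^2>0$, $\psi\ge0$.
* **Common ratio.** One value of $\psi$ serves all models, and $\hat\sigma_j^2$ is the ML estimate given that value. As in KSK, the cAI is defined with $\psi=\psi_*$, and data-based criteria use a consistent estimate of $\psi_*$.

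In both cases $\hat\beta_j$ is the generalized least squares estimate, and

$$
\hat b_j=\hat\psi_jZ^\top\Sigma_{\hat\psi_j}^{-1}(y-X\hat\beta_j),\qquad \hat y_j=X\hat\beta_j+Z\hat b_j .
$$

### 2.2 Model for prediction and criteria

Let $\mathrm{df}_j$ be the trace of the matrix that maps $y$ to $\hat y_j$ when $\psi$ is held at $\hat\psi_j$. For $\alpha>1$ put

$$
\mathrm{cAIC}_\alpha(j)=n\log(2\pi\hat\sigma_j^2)+\|y-\hat y_j\|^2/\hat\sigma_j^2+\alpha\,\mathrm{df}_j .
$$

The criterion of Vaida and Blanchard is $\mathrm{cAIC}_2+O(1)$. All our comparisons have margins of order $n$, so no correction of order $o_p(n)$ affects them.

The target of prediction is the $m$-vector $\tilde y=\tilde X\beta_*+\tilde Zb+\tilde\varepsilon$, with an independent error $\tilde\varepsilon\sim N_m(0,\sigma_*^2\tilde R)$. Writing $\|z\|_{\tilde R}^2=z^\top\tilde R^{-1}z$, we have

$$
\mathrm{cAI}(j)=E\left[m\log(2\pi\hat\sigma_j^2)+\log|\tilde R|+\|\tilde y-\tilde X\hat\beta_j-\tilde Z\hat b_j\|^2_{\tilde R}/\hat\sigma_j^2\right].
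$$

In Section 3 there is no shift, that is, $(\tilde X,\tilde Z,\tilde R)=(X,Z,I)$.

### 2.3 Assumptions on the design

**(A1)** The eigenvalues of $ZZ^\top$ lie in $\{0\}\cup[\kappa_0,K]$ for fixed $0<\kappa_0\le K$. Their empirical distribution converges to a law $\nu$ whose support contains $K$, and $0<\nu(\{0\})<1$.

**(A2)** For every continuous $f$, the matrix $n^{-1}X^\top f(ZZ^\top)X$ converges. The limit for $f=1$ is positive definite.

Let $\nu_+$ be $\nu$ conditioned on $\kappa>0$, and define

$$
A=1/\nu\{\kappa>0\},\qquad H=1\Big/\int\kappa^{-1}d\nu_+ .
$$

The nested error regression model (NERM) of Battese, Harter and Fuller (1988) has one random intercept for each of $q$ areas. The positive eigenvalues are then the area sample sizes $n_i$. Thus $A$, $H$ and $K$ are their limiting arithmetic mean, harmonic mean and maximum.

Fix the sequence $Z$. A criterion is **conservative** if, for all covariates satisfying (A2) and all parameter values, its minimizers are overspecified with probability tending to one. It **underfits** if, for some such covariates and fixed parameter values, its minimizers are underspecified with probability tending to one. We add "at $\psi_*$" when $\psi_*$ is prescribed. The same terms apply to the nonrandom cAI.

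## 3 Thresholds for underfitting

### 3.1 Limits of the criteria

The ratio is refitted in Sections 3.1–3.3. Put

$$
u=\frac1{1+\kappa\psi},\quad w=1-u,\quad \rho=\int w\,d\nu,\quad \rho_2=\int w^2d\nu,\quad V=\int uw\,d\nu .
$$

These depend on $\psi$, and a subscript $*$ denotes evaluation at $\psi_*$. By (A2), each $\beta$ defines a finite nonnegative measure $\mu_\beta$ on $\{0\}\cup[\kappa_0,K]$ through

$$
\int f\,d\mu_\beta=\lim n^{-1}(\beta_*-\beta)^\top X^\top f(ZZ^\top)X(\beta_*-\beta).
$$

This measure describes the omitted signal and vanishes only for $\beta=\beta_*$. Up to a constant, the limiting marginal deviance at $\sigma^2=s$ is

$$
Q(\beta,s,\psi)=\log s+\int\log(1+\kappa\psi)\,d\nu+\frac1s\left\{\int(1+\kappa\psi_*)u\,d\nu+\int u\,d\mu_\beta\right\}.
$$

Let $\Theta_j$ be its set of minimizers in model $j$. We do not assume that the minimizer is unique. Define

$$
D_\alpha=\log s+(\alpha-1)(\rho-\rho_*),\qquad D^\dagger=D_2-2\rho(1-1/s),\qquad L=s(1-\rho)+2\rho-1. \tag{1}
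$$

**Lemma 1.** *Assume (A1) and (A2). The set $\Theta_j$ is nonempty and compact, and the distance from $(\hat\beta_j,\hat\sigma_j^2,\hat\psi_j)$ to it tends to zero in probability. For overspecified $j$, $\Theta_j=\{(\beta_*,1,\psi_*)\}$. Moreover,*

$$
\begin{aligned}
n^{-1}\{\mathrm{cAIC}_\alpha(j)-\mathrm{cAIC}_\alpha(j_*)\}&=D_\alpha(\hat\sigma_j^2,\hat\psi_j)+o_p(1),\\
n^{-1}\|\hat y_j-X\beta_*-Zb\|^2&=L(\hat\sigma_j^2,\hat\psi_j)+o_p(1).
\end{aligned}
$$

*All limit points of $n^{-1}\{\mathrm{cAI}(j)-\mathrm{cAI}(j_*)\}$ lie between the minimum and maximum of $D^\dagger$ on $\Theta_j$. For underspecified $j$, $L>\rho_*$ on $\Theta_j$.*

Since $L=\rho_*$ for a correct model, omitting a true covariate always increases the limiting prediction error.

### 3.2 The conditional AIC

**Theorem 1.** *Assume (A1), let $\alpha>1$, and put*

$$
\alpha_-=1+\frac{1-H/K}{1-1/A},\qquad \alpha_+=1+\inf_{\psi>0}\frac{\rho_2}{\rho V}.
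$$

*Then $\mathrm{cAIC}_\alpha$ is conservative if $\alpha_-\le\alpha\le\alpha_+$, and it underfits otherwise.*

**Corollary 1.**

1. *The usual cAIC is conservative if $K\le AH$, and it underfits if $K>AH$.*
2. *$\mathrm{cAIC}_3$ is conservative whenever $A\ge2$. No other $\alpha>1$ is conservative for all NERM designs with $A\ge2$.*
3. *For some NERM designs, $\mathrm{cAIC}_\alpha$ underfits for every $\alpha>1$.*

The mechanism in the NERM is as follows. Omitting a covariate that varies among the largest areas raises the fitted variance of the random effects. The smaller areas show no extra variation, so the marginal likelihood compensates by lowering $\hat\sigma^2$ below its true value. The conditional likelihood rewards this decrease, and when $K>AH$ the reward can exceed the added penalty.

A large multiplier fails for the opposite reason. Omitting a within-area covariate lowers $\hat\psi$, and hence lowers $\mathrm{df}_j$ by an amount of order $n$. In particular, every diverging multiplier, such as $\log n$, underfits in every design satisfying (A1); see Appendix A.2.

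### 3.3 The conditional Akaike information

The cAIC is biased for underspecified models, so one might hope that its target is free of the defect. It has a different threshold.

**Theorem 2.** *Under (A1), the cAI is conservative if $A\ge2$, and it underfits if $A<2$.*

Here the cause is overconfidence. The plug-in density ignores the error in $\hat b_j$. Omitting a covariate raises $\hat\sigma_j^2$ and widens the density, which can outweigh the worse point prediction.

### 3.4 A common variance ratio

For a common ratio, KSK construct an estimator $\widehat{\mathrm{cAI}}$ whose bias is $O(n^{-1})$ in all candidate models when $\psi_*$ is known. Let $\sigma_*^2\Lambda=\mathrm{Cov}(\tilde y\mid y)$. Their estimator has the form

$$
\widehat{\mathrm{cAI}}(j)=m\log(2\pi\hat\sigma_j^2)+\log|\tilde R|+\frac{\hat\sigma_\omega^2\operatorname{tr}(\tilde R^{-1}\Lambda)+\|\tilde X(\hat\beta_j-\hat\beta_\omega)+\tilde Z(\hat b_j-\hat b_\omega)\|^2_{\tilde R}}{\hat\sigma_j^2}+O_p(1). \tag{2}
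$$

We use only this property of it.

**Theorem 3.** *Assume (A1) and a common ratio. Then $\mathrm{cAIC}_\alpha$ is conservative for every $\alpha$. The cAI and $\widehat{\mathrm{cAI}}$ are conservative at $\psi_*$ if $(1+K\psi_*)\rho_*\le1$, and they underfit at $\psi_*$ otherwise.*

The condition fails for large $\psi_*$ in every design. In a balanced NERM it reads $\psi_*\le1$. Thus, once the intraclass correlation exceeds $1/2$, removing the bias of the cAIC turns a conservative criterion into one that underfits.

## 4 Application to small area estimation

Suppose that area $i$ has $n_i$ sampled and $r_i$ unsampled units, all following the NERM. KSK consider two targets. The *unit-level* target consists of all unsampled responses, with $\tilde R=I$. The *area-level* target consists of their $q$ area means, with $\tilde R=\operatorname{diag}(1/r_i)$.

We represent simple random sampling within areas by the following assumption.

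**(A3)** The sizes and covariates of different areas are independent and identically distributed. The pair $(n_i,r_i)$ takes finitely many positive integer values, and $P(n_i\ge2)>0$. Given this pair and a latent area variable, the covariate vectors $x$ of the units in the area are independent and identically distributed. They are uniformly bounded, and $E(xx^\top)$ is positive definite.

We condition on the design, for almost every realization of which (A1) and (A2) hold. The terms "conservative" and "underfits" now range over covariate laws satisfying (A3), with the law of $(n_i,r_i)$ fixed. Sampled and unsampled covariates have the same distribution, so the failures below involve no extrapolation.

For an area with $(n_i,r_i)=(k,r)$, write

$$
u=(1+k\psi_*)^{-1},\qquad w=1-u,\qquad v=\psi_*u=w/k .
$$

Let $\ell=r$ for the unit-level target and $\ell=1$ for the area-level target. Expectations of these quantities are taken over $(k,r)$. We begin with the procedure that KSK recommend.

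**Theorem 4.** *Assume (A3) and a common ratio. The cAI and $\widehat{\mathrm{cAI}}$ are conservative at $\psi_*$ if*

$$
\min\left\{\frac{ru}{k},\ \frac{\ell+rvw}{k-w}\right\}\ge\frac{E(rv)}{A}\quad\text{for every }(k,r)\text{ of positive probability}, \tag{3}
$$

*and they underfit at $\psi_*$ otherwise.*

*If all areas have the same $(k,r)$, condition (3) is $\psi_*\le1$ for the unit-level target. For the area-level target it is*

$$
\psi_*\le1\quad\text{and}\quad r\psi_*(1-\psi_*)\le(1+k\psi_*)^2 .
$$

In a balanced design, refitting the ratio repairs the unit-level target. It repairs the area-level target only when at least one fifth of each area is sampled.

**Theorem 5.** *Assume (A3), a refitted ratio, and $(n_i,r_i)=(k,r)$ for all $i$. The unit-level cAI is conservative. The area-level cAI is conservative if $r\le4k$, and it underfits if $r>4k$.*

For small sampling fractions the failure extends to strong covariates. Let $\mathrm{MSPE}_j$ be the probability limit of the average squared error of model $j$ in predicting the area means of the unsampled units.

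**Theorem 6.** *In a balanced design satisfying (A3), fix $k$, the parameters and a covariate law with mean zero. Consider any of the following cases:*

* *(a) the ratio is refitted, and the covariates are independent across all units;*
* *(b) the ratio is common, $\psi_*<1$, and the covariates are independent across all units;*
* *(c) the ratio is common, $\psi_*>1$, and the covariates are constant within areas.*

*For all sufficiently large $r$, the area-level cAI satisfies, for every pair of models,*

$$
\mathrm{MSPE}_j>\mathrm{MSPE}_{j'}\quad\Longrightarrow\quad\lim_{q\to\infty}q^{-1}\{\mathrm{cAI}(j)-\mathrm{cAI}(j')\}<0 .
$$

*It therefore eventually selects a model with the largest MSPE. In cases (b) and (c), so does $\widehat{\mathrm{cAI}}$, with probability tending to one.*

Table 1 collects the conditions.

**Table 1.** Necessary and sufficient conditions for being conservative. The middle column concerns all $\psi_*$, and the last column a given $\psi_*$.

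| Criterion | Refitted ratio | Common ratio |
|---|---|---|
| cAIC | $K\le AH$ | always |
| cAI, no shift | $A\ge2$ | $(1+K\psi_*)\rho_*\le1$ |
| Unit-level cAI, balanced | always | $\psi_*\le1$ |
| Area-level cAI, balanced | $r\le4k$ | $\psi_*\le1$ and $r\psi_*(1-\psi_*)\le(1+k\psi_*)^2$ |

## 5 Numerical examples

The values in this section are evaluations of the limiting formulas, with a refitted ratio.

### 5.1 Thresholds for several designs

Table 2 shows that all four combinations of behavior occur.

**Table 2.** NERM designs without covariate shift.

| Area sample sizes | $A$ | $AH$ | $K$ | $\alpha_-$ | cAIC | cAI |
|---|---|---|---|---|---|---|
| Uniform on $1,\dots,6$ | 3.5 | 8.57 | 6 | 1.83 | conservative | conservative |
| 2 (90%), 20 (10%) | 3.8 | 8.35 | 20 | 2.21 | underfits | conservative |
| 1 (10%), 2 (90%) | 1.9 | 3.45 | 2 | 1.19 | conservative | underfits |
| 1 (90%), 2 (10%) | 1.1 | 1.16 | 2 | 6.21 | underfits | underfits |

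### 5.2 The size of the failure

Take the last design in Table 2 with $\psi_*=1$. Let the covariate equal $1$ on half of the pairs, $-1$ on the other half and $0$ on the singletons, with coefficient $\sqrt3$. When it is omitted, the profile of $11Q$ is, up to a constant,

$$
11\log\left(1+\frac{18}{1+\psi}+\frac9{1+2\psi}\right)+9\log(1+\psi)+\log(1+2\psi).
$$

Its derivative has the sign of $(\psi-2)(10\psi^2+18\psi+11)$. The unique minimizer is therefore $\psi=2$, $s=4/5$, and

$$
D_2=\log(4/5)+49/330\approx-0.0747 .
$$

With 1000 areas, the leading term of the cAIC favors omission by about 82. The leading term of the likelihood ratio statistic for the same covariate is about 171. Omission raises the limiting prediction error by 15%.

There is no bound on this loss across designs.

**Proposition 1.** *Let a fraction $\epsilon$ of the areas have size two and the rest size one. Compare the intercept-only model with the true model, which adds the indicator of size two with coefficient $\beta\ne0$.*

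*For every $\psi_*$ and $\beta$, and all sufficiently small $\epsilon$, the cAIC prefers the intercept-only model with probability tending to one. The ratio of its prediction error to that of the true model can be made to exceed any given constant, with probability tending to one, by a suitable choice of $(\psi_*,\beta,\epsilon)$.*

## 6 Discussion

Conditional criteria fit a model with one likelihood and assess it with another. We have determined when this mismatch causes true covariates to be discarded. Sections 3.3 and 3.4 show that more accurate bias correction cannot remove the problem, because the target can have the same defect.

Two remedies follow from the theorems. One can use the uncorrected cAIC with $\psi$ estimated once from the full model. When $A\ge2$, one can instead refit $\psi$ and use the multiplier 3. Under covariate shift, predictive densities that integrate over the random effects, such as those of Sarkar, Mukherjee and Yano (2026), are natural alternatives. We have not analyzed selection based on them.

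Theorems 4 and 6 identify a source of parsimony in the area-level criterion. They do not explain its good prediction errors in the land price experiment of KSK, but they show that this advantage is not general.

Our results are of first order and concern fixed coefficients. Close to a threshold, the margin of failure may be small and visible only in very large samples. Several variance ratios, unbounded area sizes and the case $A=1$ are not covered.

## Appendix

### A.1 Proof of Lemma 1

*Bounds on the estimators.* Let $\Pi$ be the orthogonal projection onto the columns of $(X,Z)$. Put $S_0=\|(I-\Pi)y\|^2/n$ and $Y=\|y\|^2/n$. Since $I-\Pi\preceq\Sigma_\psi^{-1}\preceq I$,

$$
S_0\le S_j(\psi):=\min_\beta n^{-1}(y-X\beta)^\top\Sigma_\psi^{-1}(y-X\beta)\le Y,
$$

where the minimum is over model $j$. The variable $nS_0$ is chi-squared with at least $cn$ degrees of freedom, for some $c>0$ and all large $n$. Hence every fixed moment of $Y$ and $1/S_0$ is bounded for large $n$.

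ML minimizes $n\log S_j+\log|\Sigma_\psi|$. REML replaces $n$ by $n-p_j$ and adds the logarithm of a determinant ratio, which lies in $[-p_j\log(1+K\psi),0]$. Also,

$$
\log|\Sigma_\psi|\ge\operatorname{rank}(Z)(\kappa_0/K)\log(1+K\psi).
$$

Both minima therefore exist, and comparison with $\psi=0$ gives $1+K\hat\psi_j\le(Y/S_0)^C$ for a constant $C$. Furthermore, $S_0\le\hat\sigma_j^2\le2Y$ and $\|X\hat\beta_j\|^2\le n(1+K\hat\psi_j)Y$. Thus every fixed moment of $\hat\psi_j$, $\|\hat\beta_j\|$, $\hat\sigma_j^2$ and $\hat\sigma_j^{-2}$ is bounded for large $n$.

*Convergence.* The normalized quadratic forms in the likelihood, the residual sum of squares and the prediction error have convergent means and variances $O(1/n)$. On compact parameter sets their Lipschitz constants are $O_p(1)$. They therefore converge uniformly on such sets, in probability. It follows that the value of $Q$ at the estimator is $\min Q+o_p(1)$.

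The expression in braces in $Q$ is at least $\nu(\{0\})+c\|\beta-\beta_*\|^2/(1+K\psi)$ for some $c>0$. Hence $Q$ has compact sublevel sets, and the first assertion follows.

Put $t=(1+\kappa\psi_*)u$. Then

$$
Q(\beta,s,\psi)-Q(\beta_*,1,\psi_*)=\int\{t/s-1-\log(t/s)\}\,d\nu+s^{-1}\int u\,d\mu_\beta .
$$

This is nonnegative. It vanishes only at $(\beta_*,1,\psi_*)$, because $\nu$ charges both zero and the positive axis.

*Stationarity.* At a point of $\Theta_j$, write $\mu=\mu_\beta$. Differentiation in $s$ and $\psi$ gives

$$
s=\int t\,d\nu+\int u\,d\mu, \tag{4}
$$

$$
s\int\kappa u\,d\nu\ge\int\kappa ut\,d\nu+\int\kappa u^2d\mu,\qquad\text{with equality if }\psi>0. \tag{5}
$$

Subtracting $\psi$ times (5) from (4) yields

$$
\int ut\,d\nu+\int u^2d\mu=s(1-\rho). \tag{6}
$$

*The criteria.* We have $y-\hat y_j=\Sigma_{\hat\psi_j}^{-1}(y-X\hat\beta_j)$, so the left side of (6) is the limiting residual mean square. Also, $0\le\mathrm{df}_j-\operatorname{tr}(I-\Sigma_{\hat\psi_j}^{-1})\le p_j$. These facts give the formula for $\mathrm{cAIC}_\alpha$.

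The prediction error is $\hat y_j-X\beta_*-Zb=\varepsilon-(y-\hat y_j)$. Its limiting mean square is

$$
\int(1-2u+ut)\,d\nu+\int u^2d\mu=\rho_*+\int(1+\kappa\psi_*)(u-u_*)^2d\nu+\int u^2d\mu . \tag{7}
$$

By (6) this equals $L$, and it exceeds $\rho_*$ if $\mu\ne0$.

The normalized integrand of the cAI is thus $\log(2\pi s)+(1+L)/s+o_p(1)$, evaluated at the estimator. The moment bounds make it uniformly integrable. The remaining assertion follows from the identity

$$
D^\dagger=\log s+(1+L)/s-1-\rho_* . \tag{8}
$$

∎

### A.2 Proof of Theorem 1

*Preliminary identities.* For $\psi>0$ put

$$
\theta=1-\frac{\psi_*}{\psi},\qquad W=\frac{K\psi}{1+K\psi},\qquad M=\frac{\int w(W-w)\,d\nu}{W-\rho}=\rho-\frac{\rho_2-\rho^2}{W-\rho}.
$$

Then $t=1-\theta w$ and $u_*=u/t$, so

$$
\rho-\rho_*=\theta\int\frac{uw}{1-\theta w}\,d\nu . \tag{9}
$$

Equations (4) and (5) become

$$
s=1-\theta\rho+\int u\,d\mu,\qquad s\rho=\rho-\theta\rho_2+\int uw\,d\mu . \tag{10}
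$$

Multiplying the first by $W$ and subtracting the second gives

$$
s=1-\theta M+\frac{\int u(W-w)\,d\mu}{W-\rho}\ge1-\theta M . \tag{11}
$$

Since $w$ is not constant under $\nu$, we have $\rho_2>\rho^2$. Replacing $W$ by $1$ in the second expression for $M$ therefore shows that

$$
0\le M\le V/(1-\rho)<\rho<1. \tag{12}
$$

For $\psi\ge0$, let $h(\psi)$ be the mean of $\kappa$ under the probability measure proportional to $\kappa u^2d\nu$. Increasing $\psi$ multiplies its density by a decreasing function of $\kappa$. By Chebyshev's covariance inequality, $h$ is nonincreasing. Its limit at infinity is $H$.

The identities $uw=\psi\kappa u^2$ and $W-w=Wu(1-\kappa/K)$, together with $\rho\le W/A$, give

$$
\frac MV=\frac{1-h(\psi)/K}{1-\rho/W}\le\alpha_--1,\qquad\lim_{\psi\to\infty}\frac MV=\alpha_--1 . \tag{13}
$$

*Sufficiency.* Let $\alpha_-\le\alpha\le\alpha_+$ and let $j$ be underspecified. By Lemma 1 and compactness, it is enough to prove $D_\alpha>0$ at each point of $\Theta_j$.

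If $\psi=\psi_*$, then (4) gives $s>1$, and so $D_\alpha>0$.

If $\psi>\psi_*$, then $0<\theta<1$. Apply Jensen's inequality in (9) to the convex function $z/(1-\theta z)$ and the probability measure $u\,d\nu/(1-\rho)$. With (12), this gives

$$
\rho-\rho_*\ge\frac{\theta V}{1-\theta V/(1-\rho)}\ge\frac{\theta V}{1-\theta M}.
$$

Hence, by (11),

$$
D_\alpha\ge\log(1-\theta M)+\frac{\theta(\alpha-1)V}{1-\theta M}.
$$

This is positive if $M=0$. If $M>0$, it is positive because $(\alpha-1)V\ge M$ by (13), and $\log(1-z)+z/(1-z)>0$ for $0<z<1$.

If $0\le\psi<\psi_*$, then (5) gives $s\ge\{1+\psi_*h(\psi)\}/\{1+\psi h(\psi)\}$. Since $h$ is nonincreasing,

$$
\log s\ge\int_\psi^{\psi_*}\frac{h(\psi)}{1+zh(\psi)}\,dz\ge\int_\psi^{\psi_*}\frac{h(z)}{1+zh(z)}\,dz=\int_\psi^{\psi_*}\frac{\rho_2(z)}{\rho(z)V(z)}\,\rho'(z)\,dz .
$$

The last step uses $h/(1+zh)=\rho_2/(z\rho)$ and $\rho'=V/z$.

The function $\rho_2/(\rho V)$ is at least $\alpha-1$. It is real analytic on $(0,\infty)$ and tends to infinity, so equality holds only at isolated points. Therefore $\log s>(\alpha-1)(\rho_*-\rho)$, as required.

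*Necessity.* Take a single covariate $x$ that is an eigenvector of $ZZ^\top$, with $\|x\|^2/n\to c>0$ and eigenvalue tending to $\kappa^\circ\in\{0,K\}$. For the empty model, $\mu$ is a point mass of size $\xi=c\beta_*^2$ at $\kappa^\circ$.

Let $Q_0$ denote $Q$ with $\mu=0$. Then $\Theta_\emptyset\subset\{Q_0\le\min Q_0+\xi\}$. Thus $(s,\psi)\to(1,\psi_*)$ uniformly on $\Theta_\emptyset$ as $\xi\to0$.

Let $\kappa^\circ=K$. Equation (11) gives $s=1-\theta M$. Then (10) gives $\theta(\rho-M)=\xi(1-W)$, so $\theta>0$. By (9), as $\xi\to0$,

$$
D_\alpha=\theta\{(\alpha-1)V_*-M_*+o(1)\}.
$$

If $\alpha<\alpha_-$, then (13) shows that $(\alpha-1)V_*<M_*$ for all large $\psi_*$. For such a $\psi_*$ and a small fixed $\xi$, we have $D_\alpha<0$ throughout $\Theta_\emptyset$.

Let $\kappa^\circ=0$. If $\psi>0$, then (10) gives

$$
s=1-\theta\rho_2/\rho,\qquad\theta(\rho-\rho_2/\rho)=\xi, \tag{14}
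$$

so $\theta<0$. As $\xi\to0$,

$$
D_\alpha=\theta\{(\alpha-1)V_*-\rho_{2*}/\rho_*+o(1)\}.
$$

If $\alpha>\alpha_+$, the leading expression in braces is positive for some $\psi_*$. Again $D_\alpha<0$ throughout $\Theta_\emptyset$ for a small fixed $\xi$. In both cases Lemma 1 shows that the criterion underfits. ∎

For $\kappa^\circ=0$, (14) shows that $\psi<\psi_*$ on $\Theta_\emptyset$ for every $\xi>0$. The empty model then saves degrees of freedom of order $n$, while the difference in conditional deviance is $O_p(n)$. This proves the statement about diverging multipliers.

In the NERM both covariates can be taken bounded. For $\kappa^\circ=K$, assign alternating signs to the largest areas and zero to the others. For $\kappa^\circ=0$, use $(1,-1,0,\dots,0)$ in each area with $n_i\ge2$ and zero elsewhere. In both cases $n^{-1}\mathbf 1^\top f(ZZ^\top)x\to0$, so including an intercept in every model changes none of the limits.

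### A.3 Proof of Corollary 1

The Cauchy–Schwarz inequality gives $\rho_2\ge A\rho^2$, and $V\le\rho$. Hence $\alpha_+\ge1+A>2$. The inequality $\alpha_-\le2$ is equivalent to $K\le AH$, which proves part 1.

If $A\ge2$, then $\alpha_-<1+A/(A-1)\le3\le\alpha_+$. In the NERM, letting $\psi\to0$ gives

$$
\alpha_+\le1+E(n_i^2)/E(n_i),
$$

with expectations under the limiting size distribution. Thus $\alpha_+=3$ when all sizes equal two. If a fraction $K^{-2}$ of the areas have size $K$ and the rest size two, then $A\ge2$, and $\alpha_-\to3$ as $K\to\infty$. This proves part 2.

For the last design in Table 2, $\alpha_-=118/19$ and $\alpha_+\le24/11$. This proves part 3. ∎

### A.4 Proof of Theorem 2

Let $A\ge2$, and take a point of $\Theta_j$ with $j$ underspecified. If $s\le1$, then (8) and Lemma 1 give

$$
D^\dagger\ge(\log s+1/s-1)+(L-\rho_*)>0 .
$$

Now let $s>1$. Since $2\rho<1$, the function $D^\dagger=\log s+2\rho/s-\rho-\rho_*$ is strictly increasing in $s\ge1$. If $\psi\ge\psi_*$, it follows that $D^\dagger>\rho-\rho_*\ge0$.

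Suppose that $\psi<\psi_*$, and let a bar denote the mean under $\nu_+$. Both $\kappa u$ and $t$ increase with $\kappa$. By (5) and Chebyshev's covariance inequality, $s\ge\bar t>1$. Both $u$ and $1/t$ decrease with $\kappa$, so the same inequality and Jensen's inequality give $\bar u_*\ge\bar u/\bar t$. Therefore

$$
\rho_*-\rho\le A^{-1}\bar u(1-1/\bar t).
$$

Using $\rho=(1-\bar u)/A$ and the monotonicity in $s$, we obtain

$$
D^\dagger\ge\log\bar t-\frac{2-\bar u}{A}\left(1-\frac1{\bar t}\right)>0 .
$$

Conversely, let $A<2$. Choose $\psi_*$ so large that $\rho_*\ge1/2$, and use the covariate with $\kappa^\circ=0$. By (9) and (14), $\theta<0$ and

$$
D^\dagger=\theta\{V_*+(2\rho_*-1)\rho_{2*}/\rho_*+o(1)\}\qquad(\xi\to0).
$$

This is negative on $\Theta_\emptyset$ for a small fixed $\xi$. Lemma 1 completes both directions. ∎

### A.5 Proof of Theorem 3

We first relate $\widehat{\mathrm{cAI}}$ to the cAI, in a way that also covers Section 4. In the notation of KSK, the terms $R^*+\widehat R_1$ and $\widetilde R_3$ give the two parts of the fraction in (2), up to $O_p(1)$. Their terms $\widehat R_2$ and $\widetilde R_4$ are $O_p(1)$.

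Put $p(\beta)=\tilde X\beta+\psi_*\tilde ZZ^\top\Sigma_{\psi_*}^{-1}(y-X\beta)$, so that $p(\beta_*)=E(\tilde y\mid y)$. Conditioning on $y$ gives

$$
\mathrm{cAI}(j)=E\left[m\log(2\pi\hat\sigma_j^2)+\log|\tilde R|+\frac{\operatorname{tr}(\tilde R^{-1}\Lambda)+\|p(\hat\beta_j)-p(\beta_*)\|_{\tilde R}^2}{\hat\sigma_j^2}\right].
$$

The convergence and moment arguments of A.1 apply with $\psi$ held at $\psi_*$, and the minimizer of $Q$ is now unique. Hence the integrand divided by $n$ converges in mean to a constant.

Formula (2) replaces $(\beta_*,1,\psi_*)$ in this integrand by consistent estimates. The normalized integrand is locally Lipschitz in these parameters, with constant $O_p(1)$. Consequently,

$$
\widehat{\mathrm{cAI}}(j)=\mathrm{cAI}(j)+o_p(n). \tag{15}
$$

Now assume that there is no shift. For underspecified $j$, put $\delta=\int u_*\,d\mu>0$ and $\Gamma=\int u_*^2\,d\mu$, and define

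$$
\phi(\delta)=\log(1+\delta)-\delta/(1+\delta).
$$

This function is positive for $\delta>0$ and is $O(\delta^2)$ at zero. By (4), $s=1+\delta$. The limiting residual mean square is $1-\rho_*+\Gamma$, and by (7) the limiting prediction error is $\rho_*+\Gamma$. The differences from model $j_*$, divided by $n$, therefore tend to

$$
\phi(\delta)+\frac{\Gamma+\rho_*\delta}{1+\delta}\quad\text{for }\mathrm{cAIC}_\alpha,\qquad\phi(\delta)+\frac{\Gamma-\rho_*\delta}{1+\delta}\quad\text{for the cAI}.
$$

The first limit is positive. Since $\Gamma\ge\delta/(1+K\psi_*)$, the second is positive under the stated condition. If the condition fails, the covariate with $\kappa^\circ=K$ gives $\Gamma=\delta/(1+K\psi_*)$, and the second limit is negative for small $\delta$. ∎

### A.6 Proof of Theorem 4

Fix $\beta$ and put $g=x^\top(\beta_*-\beta)$. Among areas of type $(k,r)$, let $a$ be the mean square of the conditional mean of $g$ given the latent variable. Let $d$ be the mean of its conditional variance. The strong law gives

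$$
\int f\,d\mu_\beta=A^{-1}E\{f(0)(k-1)d+f(k)(ka+d)\}. \tag{16}
$$

Consider the predictor that uses $\beta$ and a ratio $\psi$, and let $u_\psi=1-w_\psi=(1+k\psi)^{-1}$. Its error for an unsampled unit is the sum of three uncorrelated parts:

* the area component of $g+b_i$, multiplied by $u_\psi$;
* the unit's own deviation, of variance $1+d$;
* the mean deviation of the $k$ sampled units, multiplied by $-w_\psi$.

For either target, the expected contribution of the area to the $\tilde R$-weighted squared error is therefore

$$
\ell(1+d)+r\{u_\psi^2(\psi_*+a)+w_\psi^2(1+d)/k\}. \tag{17}
$$

Only finitely many sample moments of the covariates are involved. Thus, for almost every design, the uniform convergence and uniform integrability in A.1 also hold for this error.

At $\psi=\psi_*$, expression (17) equals $\ell+rv+ru^2a+(\ell+rvw)d$. At the limiting value of $\hat\beta_j$, put

$$
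\delta=A^{-1}E\{kua+(k-w)d\},\qquad\Gamma=E\{ru^2a+(\ell+rvw)d\}.
$$

By (4) and (16), $s=1+\delta$. It follows that

$$
\lim q^{-1}\{\mathrm{cAI}(j)-\mathrm{cAI}(j_*)\}=E(\ell)\,\phi(\delta)+\frac{\Gamma-E(rv)\,\delta}{1+\delta}. \tag{18}
$$

Condition (3) says exactly that the coefficient of every $a$ and every $d$ in $\Gamma-E(rv)\delta$ is nonnegative. Under this condition, (18) is positive for each underspecified model.

If one coefficient is negative, take a single covariate that vanishes outside the corresponding type of area. On that type, use random signs. Make them constant within areas to isolate $a$, or independent across units to isolate $d$. Since $\phi(\delta)=O(\delta^2)$, the limit (18) is negative for a small nonzero $\beta_*$. Equation (15) transfers both conclusions to $\widehat{\mathrm{cAI}}$.

In the balanced case,

$$
\delta=ua+(1-v)d,\qquad\Gamma-rv\delta=\ell d+r(1-\psi_*)u^2(a-\psi_*d). \tag{19}
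$$

The stated special cases follow, using $\psi_*(1-\psi_*)u^2<1$ when $\ell=r$. ∎

### A.7 Proof of Theorem 5

Put $s'=s(1+k\psi)$. By (16),

$$
kQ=(k-1)\left\{\log s+\frac{1+d}{s}\right\}+\log s'+\frac{1+d+k(\psi_*+a)}{s'} .
$$

For each $\beta$, the minimum is at $s=1+d$ and $\psi=(\psi_*+a)/(1+d)$. Substitute these values in (17). Up to a constant, the normalized cAI integrand per predicted value then has the limit

$$
F(a,d)=\log(1+d)+\frac r\ell\cdot\frac{\psi_*+a}{1+d+k(\psi_*+a)} .
$$

Correct models have $(a,d)=(0,0)$. Underspecified models have $(a,d)\ne(0,0)$ throughout $\Theta_j$. We have $\partial F/\partial a>0$ and

$$
(1+d)\frac{\partial F}{\partial d}=1-\frac r\ell\cdot\frac{\psi}{(1+k\psi)^2}. \tag{20}
$$

The function $\psi/(1+k\psi)^2$ has maximum $1/(4k)$, attained only at $\psi=1/k$. If $r/\ell\le4k$, then $F$ is strictly increasing in both arguments, and the cAI is conservative.

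If $r/\ell>4k$, take $\psi_*=1/k$ and a covariate of independent signs. For the empty model, $a=0$ and $d=\beta_*^2$. By (20), $F(0,d)<F(0,0)$ for small $d>0$. ∎

### A.8 Proof of Theorem 6

Let $e_j$ be the minimum of $E(g^2)$ over model $j$. It does not depend on $r$. In cases (a) and (b), $a=0$ for all $\beta$. In case (c), $d=0$ for all $\beta$. In each case the profile of $Q$ is strictly increasing in $E(g^2)$, so the remaining one of $a,d$ equals $e_j$ at the limit of $\hat\beta_j$.

By (17), the values of $\mathrm{MSPE}_j$ in the three cases are

$$
\frac{1+e_j}{r}+\frac{\psi_*(1+e_j)}{1+e_j+k\psi_*},\qquad\frac{1+e_j}{r}+v(1+we_j),\qquad\frac1r+v+u^2e_j .
$$

Each is strictly increasing in $e_j$. It remains to show that, for large $r$, the limiting cAI is strictly decreasing in $e$ on $[0,\max_je_j]$.

In case (a), $\psi=\psi_*/(1+e)$ stays in a compact subset of $(0,\infty)$. Hence (20), with $\ell=1$, is negative throughout the interval for large $r$.

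In cases (b) and (c), $\delta$ is a fixed positive multiple of $e$. By (19), the limit (18) equals $\phi(\delta)-c_r\delta/(1+\delta)$, where

$$
c_r=\frac{r\psi_*(1-\psi_*)u^2-1}{1-v}\ \text{ in case (b)},\qquad c_r=r(\psi_*-1)u\ \text{ in case (c)}.
$$

Its derivative in $\delta$ is $(\delta-c_r)/(1+\delta)^2$, and $c_r\to\infty$ as $r\to\infty$. This proves the ordering, and (15) gives the last assertion. ∎

### A.9 Proof of Proposition 1

Let $c$ be the true intercept minus the fitted intercept, and put $\tau=s\psi$ and $T=1+\psi_*$. For the intercept-only model, $(1+\epsilon)Q=(1-\epsilon)Q_1+\epsilon Q_2$, where

$$
Q_1=\log(s+\tau)+\frac{T+c^2}{s+\tau},\qquad Q_2=\log s+\frac1s+\log(s+2\tau)+\frac{2T-1+2(c+\beta)^2}{s+2\tau}.
$$

The function $Q_1$ is minimized exactly on $\mathcal C=\{c=0,\ s+\tau=T\}$, and $Q_2$ has compact sublevel sets. Every minimizer of $Q$ satisfies $Q_2\le\min_{\mathcal C}Q_2$ and $Q_1\le\min Q_1+O(\epsilon)$. As $\epsilon\to0$, these minimizers therefore stay in a compact set, and their limit points minimize $Q_2$ on $\mathcal C$.

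Along $\mathcal C$,

$$
\frac{dQ_2}{ds}=\frac{s-1}{s^2}+\frac{s-1+2\beta^2}{(2T-s)^2}.
$$

This is positive on $[1,T]$. Every limit point therefore has $s<1$, and the derivative vanishes there. If $2\beta^2>1$, it follows that $s\le2T/\sqrt{2\beta^2-1}$.

Along any convergent sequence of minimizers, $\rho\to1-s/T$ and $\rho_*\to1-1/T$. By (1),

$$
D_2\to\log s+\frac{1-s}{T}<0,\qquad\frac{L}{\rho_*}\to1+\frac{(1-s)^2}{\psi_*}.
$$

Compactness and Lemma 1 give the first assertion. For the second, choose $\psi_*$ small, then $|\beta|$ large, and then $\epsilon$ small. ∎
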